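\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\M}{\mathcal{M}_1}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\mathrm{err}}

\title{Completeness of the Plug-in Principle\\ for Learning from Ergodic Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

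\begin{document}
\maketitle

\begin{abstract}
For independent data, regularization and smoothing give consistent estimates of many quantities for which the empirical value is useless. In this article, it is shown that this never happens if the data are only known to be stationary and ergodic. Consider any measurable functional of the marginal distribution, defined on a model which contains the empirical measures. If some estimator is consistent in probability for all ergodic processes, then the plug-in estimator is consistent almost surely for all of them. This is the case if and only if the functional is continuous along reverse martingales. On countable spaces, it is equivalent to continuity in an explicit topology. It also follows that a learning problem with well-posed empirical problems can be solved from ergodic data if and only if empirical risk minimization solves it.
\end{abstract}

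\noindent AMS Classification numbers: 62G05, 62G20, 68Q32, 60G10

\smallskip
\noindent KEYWORDS: Statistical learning, dependent data, ergodic processes, plug-in estimator, empirical risk minimization, universal consistency

\section{Introduction}\label{sec-intro}

Much of statistical machine learning consists in estimating a quantity $T(P)$ which depends on the unknown distribution $P$ of an observation. Examples are a predictor with minimal risk, the value of this risk, or a measure of dependence between input and output. Given data $Z_1,\dots,Z_n$, the simplest method is the \emph{plug-in estimator}
\[
 T(\Pn)\,,\qquad\text{where}\quad \Pn=\frac1n\sum_{t=1}^n\delta_{Z_t}\,.
\]
Empirical risk minimization is the plug-in estimator of the risk minimizer.

For independent data, one can often do much better. In a classification problem with atomless inputs, the Bayes risk of $\Pn$ is zero whatever $P$ is. Nevertheless, the Bayes risk can be estimated consistently by smoothing and data splitting; see \citet{dgl}. Similarly, \citet{ssss} describe a learning problem whose unique empirical risk minimizer is inconsistent, although a regularized method solves the problem.

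If the data are a time series, independence is not available, and often nothing is known about the dependence except that the process is stationary and ergodic. Two groups of results are known in this situation.

The first group gives conditions under which the plug-in estimator is still consistent. By the ergodic theorem, it is enough that $T$ is continuous with respect to weak convergence. This covers, for instance, support vector machines with a fixed regularization parameter, whose continuity is proven in \citet{hc}. Many discontinuous functionals have been treated separately: L- and U-statistics by \citet{abdghw}, the rate-distortion function by \citet{hk}, risk measures by \citet{ksz}, and suprema over function classes by \citet{an2010} and \citet{vh}. The first two of these articles also contain examples in which the empirical value fails to converge to the right limit. The independent case shows that such a failure, by itself, says nothing about other estimators.

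The second group shows that certain targets cannot be estimated by any method. \citet{an1998} prove this for densities and supports, and \citet{nobel1999} for regression functions and Bayes classifiers; see also \citet{hanneke}. This is why the regularization sequences in \citet{shs} have to depend on the process. These proofs rest on constructions which are adapted to the particular targets.

Between the two groups lies a general problem. \emph{Which functionals can be estimated from all ergodic processes, and by which method? In particular, can a failure of the plug-in estimator ever be repaired?} As far as we know, this has been open. The goal of this article is to settle it for all models which contain the empirical measures, and hence for the distribution-free setting. A failure can never be repaired: if any estimator is weakly consistent, then the plug-in estimator is strongly consistent. Apart from measurability, nothing is assumed about $T$.

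The closest earlier result is due to \citet[Corollary 1.4]{vh}. For a separable, uniformly bounded class $\cF$, he shows that uniform convergence over $\cF$ holds along all stationary processes if and only if it holds along all reverse martingales. This concerns the plug-in estimator of the linear functional $P\mapsto(\int f\,dP)_{f\in\cF}$, whereas we allow arbitrary functionals and arbitrary estimators. Other general results address different questions. \citet{nobel2006} gives sufficient conditions for testing between families of ergodic processes. For finite alphabets, \citet{ryabko2012} studies conditions for the existence of tests, and \citet{ow} determine the isomorphism invariants which can be estimated.

The article is organized as follows. Section \ref{sec-setup} fixes the setting. Section \ref{sec-main} contains the main result (Theorem \ref{thm-main}), a quantitative version (Corollary \ref{cor-error}), the consequence for empirical risk minimization (Corollary \ref{cor-erm}), and a topological criterion (Theorem \ref{thm-continuity}). Section \ref{sec-conclusions} concludes. The proofs and a counterexample are collected in the Appendix.

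One restriction should be kept in mind. If the model excludes discrete distributions, then $T(\Pn)$ is not defined, and smoothing can succeed. For example, densities with a known bound on their variation can be estimated from ergodic data \citep{nmk}. Our equivalence does not apply to such models.

\section{Ergodic Data and Plug-in Estimators}\label{sec-setup}

Let $\cZ$ be a Polish space. The set $\M(\cZ)$ of all Borel probability measures on $\cZ$ carries the weak topology and its Borel-$\sigma$-algebra. We write $Pg=\int g\,dP$. The set of all empirical measures,
\[
 \cE=\Big\{\frac1n\sum_{t=1}^n\delta_{z_t}\;\Big|\;n\in\N,\ z_1,\dots,z_n\in\cZ\Big\}\,,
\]
is a countable union of closed sets. A \emph{model} is a Borel set $\cP\subset\M(\cZ)$. A \emph{functional} is a Borel map $T:\cP\to\mathcal S$ into a separable metric space $(\mathcal S,d)$. Thus $T(P)$ may be a number, a yes-or-no answer, or an element of a function space.

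All processes $(Z_t)_{t\in\N}$ are stationary, and the distribution of $Z_1$ is called the \emph{marginal}. A process is \emph{mixing} if
\[
 \lim_{m\to\infty}\Pr\big((Z_t)_t\in F,\ (Z_{t+m})_t\in F'\big)
 =\Pr\big((Z_t)_t\in F\big)\Pr\big((Z_t)_t\in F'\big)
\]
for all Borel sets $F,F'\subset\cZ^{\N}$. This is mixing in the sense of ergodic theory, and it implies ergodicity. A \emph{finite chain} is a process $Z_t=g(W_t)$, where $(W_t)$ is a stationary, irreducible and aperiodic Markov chain on a finite set and $g$ maps this set to $\cZ$. Finite chains are mixing.

An \emph{estimator} is a sequence of Borel maps $T_n:\cZ^n\to\mathcal S$ or, more generally, of Markov kernels. So it may use the order of the data and additional randomization. We abbreviate $T_n(Z_1,\dots,Z_n)$ by $T_n$. The estimator is \emph{weakly consistent} for a process with marginal $P\in\cP$ if $d(T_n,T(P))\to0$ in probability. The plug-in estimator is \emph{strongly consistent} for the process if $d(T(\Pn),T(P))\to0$ almost surely.

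Finally, we need a notion of continuity which refers neither to estimators nor to processes. Let $(\Omega,\Pi)$ be a standard Borel probability space. By a \emph{reverse filtration} we mean a decreasing sequence $\cG_1\supset\cG_2\supset\dots$ of countably generated $\sigma$-algebras of Borel sets whose \emph{tail} $\bigcap_j\cG_j$ is trivial under $\Pi$. Let $Z:\Omega\to\cZ$ be a random variable with distribution $P$, and let
\begin{equation}\label{eq-Q}
 Q_j=\Pi(Z\in\cdot\mid\cG_j)\,,\qquad j\in\N,
\end{equation}
be its conditional distributions. We call $T$ \emph{continuous along reverse martingales} if, in every such situation with $P\in\cP$,
\[
 \lim_{j\to\infty}\Pi\big(Q_j\in\cP,\ d(T(Q_j),T(P))>\eps\big)=0\qquad\forall\,\eps>0\,.
\]
For $\cP=\M(\cZ)$, this just says that $T(Q_j)\to T(P)$ in probability.

\section{Main Results}\label{sec-main}

We start with the answer to the problem stated in the introduction.

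\begin{theorem}\label{thm-main}
Let $\cP$ be a model with $\cE\subset\cP$, and let $T:\cP\to\mathcal S$ be a functional. The following statements are equivalent.
\begin{itemize}
\item[(a)] There is an estimator which is weakly consistent for every mixing process with marginal in $\cP$.
\item[(b)] $T$ is continuous along reverse martingales.
\item[(c)] The plug-in estimator is strongly consistent for every ergodic process with marginal in $\cP$.
\end{itemize}
\end{theorem}

The assumption $\cE\subset\cP$ holds for the model of all distributions and for models defined by finiteness of moments. The step from (a) to (c) replaces an arbitrary estimator by the plug-in estimator, mixing processes by ergodic processes, and convergence in probability by almost sure convergence. Hence all intermediate statements are equivalent, too.

In particular, suppose that $T$ is approximated by regularized functionals $T_\lambda$ as $\lambda\to0$. A data-driven choice of $\lambda$, by cross-validation or by any other rule, can be consistent for all ergodic processes only if no regularization was needed.

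The same proof gives a more precise result, which concerns a single marginal $P$ and only requires that a procedure works for finite chains. It says that every set which the empirical measures visit infinitely often can be imitated by a mixing process.

\begin{theorem}\label{thm-tests}
Let $\cB\subset\cE$ be a Borel set, and let $\varphi_n:\cZ^n\to[0,1]$, $n\in\N$, be Borel functions such that $\E\varphi_n(Z_1,\dots,Z_n)\to1$ for every finite chain with marginal in $\cB$. Let $P\in\M(\cZ)$, and assume that some ergodic process with marginal $P$ satisfies
\begin{equation}\label{eq-io}
 \Pr\big(\Pn\in\cB\text{ for infinitely many }n\big)>0\,.
\end{equation}
Then there is a mixing process $(Z'_t)$ with the same marginal $P$ such that
\[
 \limsup_{n\to\infty}\E\varphi_n(Z'_1,\dots,Z'_n)=1\,.
\]
It can be chosen as a function of a stationary reversible Markov chain.
\end{theorem}

The new process moves back and forth through the observations of the old one. Its movement is slowed down at the ends of long time intervals whose empirical measures lie in $\cB$. As long as it stays in such an interval, it behaves like a finite chain with marginal in $\cB$, and it stays long enough for $\varphi_n$ to react. The difficulty is to arrange this on infinitely many time scales at once, with probability close to one at deterministic sample sizes, and without changing the marginal.

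\smallskip

Theorem \ref{thm-tests} also applies to functionals which cannot be estimated. For $P\in\cP$, let $\Delta(P)\in[0,\infty]$ be the smallest number such that
\[
 \limsup_{n\to\infty}d\big(T(\Pn),T(P)\big)\le\Delta(P)\qquad\text{almost surely}
\]
for every ergodic process with marginal $P$. For an estimator $(T_n)$, let $\err(P)$ be the infimum of all $\eps>0$ such that $\Pr(d(T_n,T(P))>\eps)\to0$ for every mixing process with marginal $P$, where $\inf\emptyset=\infty$. Note that the plug-in estimator is judged by the stricter standard.

\begin{corollary}\label{cor-error}
Under the assumptions of Theorem \ref{thm-main}, every estimator satisfies
\[
 \Delta(P)\;\le\;\err(P)+\sup_{Q\in\cE}\err(Q)\qquad\forall\,P\in\cP\,.
\]
\end{corollary}

So, among all estimators which are consistent when the marginal has finite support, the plug-in estimator has the smallest worst-case limiting error at every single $P$. Among all estimators, it is minimax up to the factor $2$. The following example shows that this factor is sharp.

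\begin{example}\label{ex-bayes}\upshape
Let $\cZ=[0,1]\times\{0,1\}$ and $\cP=\M(\cZ)$. The Bayes risk and the mutual information of $X$ and $Y$ take values in $[0,1/2]$ and $[0,\log2]$, respectively. Both are Borel functionals, being limits along dyadic partitions of $[0,1]$. Let $X$ be uniform and let $Y$ be an independent fair coin. An independent sample has distinct inputs, so the plug-in values tend to $0$ and $\log2$, whereas the true values are $1/2$ and $0$. By Corollary \ref{cor-error}, every estimator has $\sup_P\err(P)\ge1/4$ in the first case and $\sup_P\err(P)\ge(\log2)/2$ in the second. These bounds are attained by constants which ignore the data.
\end{example}

\begin{example}\upshape
Risks in pairwise learning have the form $T(P)=\iint h\,dP\,dP$. Let $h$ be bounded and Borel, and let $\cP=\M(\cZ)$. By Theorem \ref{thm-main}, $T$ can be estimated from ergodic data if and only if the averages $n^{-2}\sum_{s,t\le n}h(Z_s,Z_t)$ converge to $T(P)$ almost surely for every ergodic process. Thus every counterexample to this law, as in \citet{abdghw}, rules out all other estimators. Moreover, the weak law for all mixing processes implies the strong law for all ergodic processes.
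\end{example}

Next, we turn to the general setting of learning. Let $\cF$ be a separable metric space of hypotheses. Let the loss $L:\cF\times\cZ\to\mathbb R$ be bounded, continuous in the first argument, and Borel in the second. Put
\[
 \cR_P(f)=\int L(f,z)\,P(dz)\qquad\text{and}\qquad\cR_P^*=\inf_{f\in\cF}\cR_P(f)\,.
\]
We call the problem \emph{learnable from ergodic data} if some $\cF$-valued estimator $(f_n)$ satisfies $\cR_P(f_n)\to\cR^*_P$ in probability for every ergodic process, where $P$ is its marginal. The empirical problems are \emph{well-posed} if, for every $Q\in\cE$, the function $\cR_Q$ has a minimizer $f_Q$ to which every minimizing sequence converges. In general, the excess risk of the best approximate minimizers of $\cR_Q$ is
\[
 e_P(Q)=\sup_{\delta>0}\;\inf\big\{\cR_P(f)-\cR_P^*\;\big|\;f\in\cF,\ \cR_Q(f)<\cR_Q^*+\delta\big\}\,.
\]

\begin{corollary}\label{cor-erm}
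If the problem is learnable from ergodic data, then $e_P(\Pn)\to0$ almost surely for every ergodic process with marginal $P$. If the empirical problems are well-posed, then the problem is learnable from ergodic data if and only if
\[
 \lim_{n\to\infty}\cR_P(f_{\Pn})=\cR_P^*\qquad\text{almost surely}
\]
for every $P$ and every ergodic process with marginal $P$.
\end{corollary}

Neither convexity nor uniform convergence is assumed here, and $\cR_P$ need not have a minimizer.

\smallskip

Our last result translates estimability into ordinary continuity. For $P\in\cP$, a \emph{Birkhoff neighborhood} of $P$ is a set
\[
 \big\{Q\in\M(\cZ)\;\big|\;|Qg_i-Pg_i|<\delta,\ i=1,\dots,m\big\}\,,
\]
where $\delta>0$ and $g_1,\dots,g_m:\cZ\to[0,\infty]$ are Borel functions with $Pg_i<\infty$. We call $T$ \emph{Birkhoff continuous} if, for all $P\in\cP$ and $\eps>0$, there is such a neighborhood $U$ with $d(T(Q),T(P))\le\eps$ for all $Q\in U\cap\cP$. This is less than weak continuity; the mean on the model of integrable distributions is an example. For $\cE\subset\cP$, Birkhoff continuity implies (c) by the ergodic theorem. For a converse, we say that $\cP$ is \emph{closed under conditioning} if $Q(\cdot\mid F)\in\cP$ whenever $Q\in\cP$ and $Q(F)>0$.

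\begin{theorem}\label{thm-continuity}
Let the model $\cP$ be closed under conditioning, and let $T:\cP\to\mathcal S$ be a functional.
\begin{itemize}
\item[(i)] Assume that statement (a) of Theorem \ref{thm-main} holds. Then, for all $P\in\cP$ and $\eps>0$, there is a Birkhoff neighborhood $U$ of $P$ such that $d(T(Q),T(P))\le\eps$ for all $Q\in U\cap\cP$ with $Q\ll P$.
\item[(ii)] If $\cZ$ is countable and $\cE\subset\cP$, then each of (a), (b) and (c) is equivalent to Birkhoff continuity of $T$.
\end{itemize}
\end{theorem}

Part (i) does not require $\cE\subset\cP$. It applies, e.g., to the model of all distributions with a Lebesgue density. Countability cannot be dropped from part (ii), as Proposition \ref{prop-counter} in the Appendix shows. This is the reason why Theorem \ref{thm-main} is formulated with reverse martingales.

\section{Conclusions}\label{sec-conclusions}

We have shown that, in the distribution-free setting, a functional of the marginal can be estimated from ergodic data exactly if its plug-in estimator is strongly consistent. In order to prove that no method works, it is therefore enough to find one ergodic process on which this one estimator fails with positive probability. Wherever regularization is needed for consistency, its success rests on an assumption beyond ergodicity, either about the dependence or about the marginal.

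Our results concern consistency and not rates, and they concern the distribution of a single observation and not that of the whole process. For models without the empirical measures, and for learning problems whose empirical problems are not well-posed, we only obtain the necessary conditions in Theorem \ref{thm-continuity}(i) and Corollary \ref{cor-erm}.

\section{Appendix}

Subsection \ref{sec-chains} recalls two facts about conditional distributions and states the two lemmas on which all our theorems rest. Subsection \ref{sec-counter} presents the counterexample, and Subsection \ref{sec-proofs} gives the proofs.

\subsection{Reverse Filtrations and Markov Chains}\label{sec-chains}

Let $(\Omega,\Pi)$ be a standard Borel probability space. For a countably generated $\sigma$-algebra $\cC$ of Borel sets, let $K_{\cC}(\omega,\cdot)$ be a regular conditional distribution of $\Pi$ given $\cC$.

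\smallskip
\emph{Fact 1. Let $\cH\subset\cC$ be countably generated. For $\Pi$-almost every $\omega$, the $\sigma$-algebra $\cH$ is trivial under $K_{\cH}(\omega,\cdot)$, and $K_{\cC}$ is a conditional distribution of $K_{\cH}(\omega,\cdot)$ given $\cC$.}

Indeed, for $H\in\cH$, $C\in\cC$ and Borel $F$, the identities $K_{\cH}(\omega,H)=1_H(\omega)$ and
\[
 \int_C K_{\cC}(\omega',F)\,K_{\cH}(\omega,d\omega')=K_{\cH}(\omega,C\cap F)
\]
hold almost surely, the second by the tower property. It suffices to let $H$, $C$ and $F$ run through countable generating algebras.

\smallskip
\emph{Fact 2. Let $(\cG_\ell)$ be a reverse filtration on $(\Omega,\Pi)$, and let $K=\sum_iw_iK_{\cC_i}$ be a countable convex combination. Assume that, for infinitely many $\ell$, there is an $i$ with $w_i>0$ and $\cC_i\subset\cG_\ell$ up to $\Pi$-null sets. Then the Markov chain with kernel $K$ and initial distribution $\Pi$ is stationary, reversible and mixing.}

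This chain is a random scan Gibbs sampler; see \citet{dks} for the connection between Gibbs samplers and projections. On $L_2(\Pi)$, the operator $K$ is a convex combination of orthogonal projections. So it is self-adjoint with spectrum in $[0,1]$, and the chain is stationary and reversible. If $Kf=f$, then $\|f\|^2=\sum_iw_i\|K_{\cC_i}f\|^2$, so $K_{\cC_i}f=f$ whenever $w_i>0$. Thus $f=\E(f\mid\cG_\ell)$ for infinitely many $\ell$, and $f$ is constant by the reverse martingale theorem. The spectral theorem now gives $K^mf\to\Pi f$ for every $f\in L_2(\Pi)$. By the Markov property, this implies mixing for events which depend on finitely many coordinates, and hence for all events.

\smallskip

The first lemma turns a reverse filtration into a process which misleads a given procedure. The idea of waiting until the procedure has committed itself and then changing the process on a longer time scale goes back to \citet{bailey} and \citet{ryabko1988}; it is also used in \citet{an1998}.

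\begin{lemma}\label{lem-chain}
Let $(\cG_j)$ be a reverse filtration on $(\Omega,\Pi)$. For every $j$, let $\cH_j$ be either $\cG_j$ or a finite sub-$\sigma$-algebra of $\cG_j$, and put $\Pi_j^\omega=K_{\cH_j}(\omega,\cdot)$. Let $\psi_n:\Omega^n\to[0,1]$ be Borel functions and $B_j\subset\Omega$ Borel sets. Assume that, for every $j$ and almost every $\omega\in B_j$, every stationary mixing Markov chain $(W_t)$ with marginal $\Pi_j^\omega$ satisfies $\E\psi_n(W_1,\dots,W_n)\to1$.

Then there is a stationary, reversible and mixing Markov chain $(W_t)$ with marginal $\Pi$ such that
\[
 \limsup_{n\to\infty}\E\psi_n(W_1,\dots,W_n)\;\ge\;\limsup_{j\to\infty}\Pi(B_j)\,.
\]
\end{lemma}

The second lemma turns occasional visits of the empirical measures into typical values of a reverse martingale. Its proof combines the greedy covering from the proof of the ergodic theorem by \citet{kw} with the classical exhaustion of orbits by nested finite sets \citep{dye}.

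\begin{lemma}\label{lem-tiling}
Let $\cB\subset\cE$ be a Borel set, and assume that some ergodic process with marginal $P$ satisfies (\ref{eq-io}). Then there are a standard Borel probability space $(\Omega,\Pi)$, a random variable $Z$ with distribution $P$, and a reverse filtration $(\cG_k)$ with the following properties. Every $K_{\cG_k}(\omega,\cdot)$ is the uniform distribution on a finite set, and the conditional distributions (\ref{eq-Q}) satisfy $\Pi(Q_k\in\cB)\to1$.
\end{lemma}

\subsection{A Counterexample}\label{sec-counter}

One might expect that consistency for all ergodic processes can always be explained by the ergodic theorem for finitely many functions, that is, by Birkhoff continuity. On uncountable spaces this is false. The reason is that consecutive samples are nested, and Birkhoff neighborhoods do not reflect this.

Let $\cZ=\mathbb R/\Z$ and $\cP=\M(\cZ)$. A \emph{prime polygon} is a set $\{z+i/p\mid i=0,\dots,p-1\}$ with $z\in\cZ$ and $p$ prime.

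\begin{proposition}\label{prop-counter}
Let $T(Q)=1$ if $Q$ is concentrated on a prime polygon, and $T(Q)=0$ otherwise. Then $T$ is a Borel functional whose plug-in estimator is strongly consistent for every ergodic process, but $T$ is not Birkhoff continuous.
\end{proposition}

\subsection{Proofs}\label{sec-proofs}

We first prove the two lemmas. Throughout, $\|\cdot\|_{\rm TV}$ denotes the total variation distance, normalized as a supremum over events.

\medskip
\noindent\textbf{Proof of Lemma \ref{lem-chain}:}
For almost every $\omega$, the tail of $(\cG_\ell)$ is trivial under $\Pi_j^\omega$. If $\cH_j=\cG_j$, this follows from Fact 1. If $\cH_j$ is finite, it follows from $\Pi_j^\omega\ll\Pi$.

For $1\le j\le\ell$, let $\cC_{j,\ell}$ be the $\sigma$-algebra generated by $\cH_j$ and $\cG_\ell$. Note that $\cC_{j,j}=\cG_j$. For a probability vector $w$ on the set of these pairs, put
\[
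 K^w=\sum_{j\le\ell}w(j,\ell)\,K_{\cC_{j,\ell}}\,.
\]
Let $m_n(w)=\E\psi_n(W_1,\dots,W_n)$ for the chain with kernel $K^w$ and initial distribution $\Pi$. Coupling the choice of the pair $(j,\ell)$ in each step shows
\begin{equation}\label{eq-coupling}
 |m_n(w)-m_n(w')|\le n\,\|w-w'\|_{\rm TV}\,.
\end{equation}

Put $c=\limsup_j\Pi(B_j)$. We construct finitely supported vectors $w^k$ and integers $n_0<n_1<\dots$ by induction. Let $n_0=1$, and let $w^0$ be the point mass in $(1,1)$. Given $w^{k-1}$ and $n_{k-1}$, choose $j_k$ larger than all indices in the support of $w^{k-1}$ and such that $\Pi(B_{j_k})>c-2^{-k}$. Let $v^k$ give mass $2^{-(\ell-j_k+1)}$ to $(j_k,\ell)$ for every $\ell\ge j_k$, and define
\[
 \gamma_k=\frac{2^{-k}}{n_{k-1}}\,,\qquad u^k=(1-\gamma_k)\,w^{k-1}+\gamma_k\,v^k\,.
\]
All $\sigma$-algebras which have positive weight under $u^k$ contain $\cH_{j_k}$. For the old ones, this holds because $\cC_{j,\ell}\supset\cG_\ell\supset\cG_{j_k}$. By Fact 1, for almost every $\omega$, their kernels are also conditional distributions of $\Pi^\omega_{j_k}$, and $\cC_{j_k,\ell}$ equals $\cG_\ell$ up to $\Pi^\omega_{j_k}$-null sets. So Fact 2 applies on $(\Omega,\Pi^\omega_{j_k})$: the chain with kernel $K^{u^k}$ and initial distribution $\Pi^\omega_{j_k}$ is stationary and mixing.

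Since $\Pi=\int\Pi^\omega_{j_k}\,\Pi(d\omega)$, the assumption and Fatou's lemma give $\liminf_nm_n(u^k)\ge\Pi(B_{j_k})$. Choose $n_k>n_{k-1}$ with
\begin{equation}\label{eq-commit}
 m_{n_k}(u^k)>c-2^{-k}\,.
\end{equation}
Next, choose a finitely supported probability vector $\tilde v^k$ with $\tilde v^k(j_k,j_k)>0$ and $\|\tilde v^k-v^k\|_{\rm TV}\le2^{-k}/n_k$. The induction step is completed by
\[
 w^k=(1-\gamma_k)\,w^{k-1}+\gamma_k\,\tilde v^k\,.
\]

We have $\|w^k-w^{k-1}\|_{\rm TV}\le\gamma_k$ and $\sum_{i>k}\gamma_i\le2^{-k}/n_k$. Hence $w^k$ converges to a probability vector $w$, and $\|w-u^k\|_{\rm TV}\le2\cdot2^{-k}/n_k$. By (\ref{eq-coupling}) and (\ref{eq-commit}),
\[
 m_{n_k}(w)>c-3\cdot2^{-k}\qquad\forall\,k\in\N\,.
\]
Finally, $w(j_k,j_k)\ge w^k(j_k,j_k)\prod_{i>k}(1-\gamma_i)>0$ and $j_k\to\infty$. By Fact 2, the chain with kernel $K^w$ and initial distribution $\Pi$ is stationary, reversible and mixing.
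\hfill$\Box$

\medskip
\noindent\textbf{Proof of Lemma \ref{lem-tiling}:}
The proof has four parts. Part 1 fixes the probability space and the scales. In Part 2, most of the time axis is covered on each scale by disjoint intervals whose empirical measures lie in $\cB$. Part 3 makes these intervals nested. Part 4 derives the reverse filtration.

\smallskip
\textit{\underline{Part 1}}:
Extend the given process to all times $t\in\Z$, and let $(U_t)_{t\in\Z}$ be an independent sequence of i.i.d.\ uniform variables on $[0,1]$. Let $\Pi$ be the distribution of $\omega=(Z_t,U_t)_{t\in\Z}$, and let $\theta$ be the shift, $(\theta\omega)_t=\omega_{t+1}$. As a product of an ergodic and a mixing system, $(\Pi,\theta)$ is ergodic. Let $\Omega$ be the set of all $\omega$ such that the $U_t$ are pairwise distinct and $\liminf U_t=0$ both for $t\to\infty$ and for $t\to-\infty$. This is an invariant Borel set of full measure. Put $Z=Z_0$.

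All intervals below are intervals of integers. Let $\mathbb P_I$ be the empirical measure of $(Z_t)_{t\in I}$. By (\ref{eq-io}), the event
\[
 A=\{\mathbb P_{[0,n)}\in\cB\text{ for infinitely many }n\}
\]
has positive probability. Put $M_0=1$ and define integers $R_k,N_k,M_k$ for $k\ge1$ as follows. By ergodicity, there is an $R_k\in\N$ with
\begin{equation}\label{eq-R}
 \Pi\big(\theta^t\omega\notin A\text{ for all }t\in[0,R_k)\big)\le2^{-k}\,.
\end{equation}
Put $N_k=2^kR_kM_{k-1}$. Choose $M_k\ge N_k$ so large that the event
\[
 A_k=\{\mathbb P_{[0,n)}\in\cB\text{ for some }n\in[N_k,M_k]\}
\]
satisfies $\Pi(A\setminus A_k)\le1/N_k$. Call $t$ a \emph{$k$-marker} if $U_t\le1/(N_kM_k)$. For every $\omega\in\Omega$, there are infinitely many $k$-markers in both directions. Let $A_k'$ be the event that $A_k$ occurs and $(0,M_k]$ contains no $k$-marker. Then
\begin{equation}\label{eq-A}
 \Pi(A\setminus A_k')\le2/N_k\,.
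\end{equation}

\textit{\underline{Part 2}}:
For consecutive $k$-markers $s<s'$, scan $[s,s')$ from left to right, starting at $t=s$. If $\theta^t\omega\notin A_k'$, go to $t+1$. If $\theta^t\omega\in A'_k$, take the smallest $n\in[N_k,M_k]$ with $\mathbb P_{[t,t+n)}\in\cB$, call $[t,t+n)$ a \emph{$k$-block}, and go to $t+n$. By the definition of $A_k'$, this block is contained in $[s,s')$.

The construction is measurable and commutes with the shift. The $k$-blocks are pairwise disjoint, and every $t$ with $\theta^t\omega\in A_k'$ lies in one of them. Since their lengths are at least $N_k$, stationarity shows that a $k$-block starts at a given time with probability at most $1/N_k$. The same bound holds for its end.

If $0$ lies in no $k$-block, then either $\theta^t\omega\notin A_k'$ for all $t\in[0,R_k)$, or a $k$-block starts in $(0,R_k)$. So (\ref{eq-R}) and (\ref{eq-A}) give
\begin{equation}\label{eq-cover}
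 \Pi(0\text{ lies in no $k$-block})\le2^{-k}+\frac{2R_k}{N_k}+\frac{R_k}{N_k}\le4\cdot2^{-k}\,.
\end{equation}

\textit{\underline{Part 3}}:
Let $C_k\subset\Z$ consist of all $k$-markers and of the points $t$ and $t+n$ for all $k$-blocks $[t,t+n)$. Then $\Pi(0\in C_k)\le3/N_k$. Put $D_k=\bigcup_{i\ge k}C_i$. Since $N_i\ge2^iM_k$ for $i>k$,
\begin{equation}\label{eq-D}
 \Pi(t\in D_{k+1})\le\frac{3\cdot2^{-k}}{M_k}\qquad\forall\,t\in\Z\,.
\end{equation}
Define
\[
 a_k=\max\{t\in D_k\mid t\le0\}\,,\quad b_k=\min\{t\in D_k\mid t>0\}\,,\quad I_k=[a_k,b_k)\,.
\]
These intervals are finite, and $0\in I_k\subset I_{k+1}$. Suppose that $0$ lies in a $k$-block $[t,t+n)$ and that $D_{k+1}$ does not meet $(-M_k,M_k)$. Then $(t,t+n)$ contains no point of $C_k$ and no point of $D_{k+1}$. So $I_k$ equals this block. By (\ref{eq-cover}) and (\ref{eq-D}),
\begin{equation}\label{eq-bad}
 \Pi(\mathbb P_{I_k}\in\cB)\ge1-10\cdot2^{-k}\,.
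\end{equation}

\textit{\underline{Part 4}}:
Let $\cG_k$ be generated by the map $V_k(\omega)=\theta^{a_k(\omega)}\omega$. We have $t\in I_k(\omega)$ if and only if $-t\in I_k(\theta^t\omega)$. In this case,
\begin{equation}\label{eq-V}
 I_k(\theta^t\omega)=I_k(\omega)-t\qquad\text{and}\qquad V_k(\theta^t\omega)=V_k(\omega)\,.
\end{equation}
As $a_k\in I_{k+1}$, it follows that $V_{k+1}=V_{k+1}\circ V_k$. Therefore $\cG_{k+1}\subset\cG_k$.

If $F$ belongs to every $\cG_k$, then (\ref{eq-V}) gives $1_F\circ\theta=1_F$ on $\{1\notin D_k\}$ for every $k$. By (\ref{eq-D}), $F$ is invariant up to a null set. So the tail is trivial by ergodicity.

Let $K_k(\omega,\cdot)$ be the uniform distribution on the points $\theta^t\omega$, $t\in I_k(\omega)$. These points are distinct because the $U_t$ are. By (\ref{eq-V}), $K_k(\omega,\cdot)=K_k(V_k(\omega),\cdot)$, so this kernel is $\cG_k$-measurable. For Borel $f\ge0$ and $\cG_k$-measurable $g\ge0$, (\ref{eq-V}) and the invariance of $\Pi$ yield
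\begin{align*}
 \int g\,K_kf\,d\Pi
 &=\sum_{t\in\Z}\int\frac{1_{\{t\in I_k\}}}{|I_k|}\,g\cdot(f\circ\theta^t)\,d\Pi\\
 &=\sum_{t\in\Z}\int\Big(\frac{1_{\{-t\in I_k\}}}{|I_k|}\,gf\Big)\circ\theta^t\,d\Pi
 \;=\;\int gf\,d\Pi\,.
\end{align*}
Hence $K_k$ is a conditional distribution of $\Pi$ given $\cG_k$. Its image under $Z$ is $Q_k=\mathbb P_{I_k}$, and (\ref{eq-bad}) completes the proof.
\hfill$\Box$

\medskip
\noindent\textbf{Proof of Theorem \ref{thm-tests}:}
Take $(\Omega,\Pi)$, $Z$ and $(\cG_k)$ from Lemma \ref{lem-tiling}. Put $\cH_k=\cG_k$, $B_k=\{Q_k\in\cB\}$ and
\begin{equation}\label{eq-psi}
 \psi_n(\omega_1,\dots,\omega_n)=\varphi_n\big(Z(\omega_1),\dots,Z(\omega_n)\big)\,,
 \qquad\omega_1,\dots,\omega_n\in\Omega\,.
\end{equation}
Let $\omega\in B_k$. A stationary mixing Markov chain $(W_t)$ with marginal $K_{\cG_k}(\omega,\cdot)$ stays in a finite set, on which it is irreducible and aperiodic. So $(Z(W_t))$ is a finite chain with marginal $Q_k(\omega)\in\cB$, and $\E\psi_n\to1$. Thus Lemma \ref{lem-chain} applies, with $\Pi(B_k)\to1$. If $(W_t)$ now denotes the chain provided by that lemma, then $Z_t'=Z(W_t)$ has all required properties.
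\hfill$\Box$

\medskip
\noindent\textbf{Proof of Theorem \ref{thm-main}:}
(a)$\Rightarrow$(b). Let $(\Omega,\Pi)$, $Z$ and $(\cG_j)$ be as in (\ref{eq-Q}), with $P\in\cP$, and let $\eps>0$. Put
\begin{equation}\label{eq-phi}
 \varphi_n(z_1,\dots,z_n)=\Pr\big(d(T_n(z_1,\dots,z_n),T(P))>\eps\big)\,,
\end{equation}
where the probability refers to the randomization of the estimator. Define $\psi_n$ by (\ref{eq-psi}), and put $\cH_j=\cG_j$ and
\[
 B_j=\{Q_j\in\cP,\ d(T(Q_j),T(P))>\eps\}\,.
\]
If $\omega\in B_j$ and $(W_t)$ is mixing with marginal $\Pi_j^\omega$, then $(Z(W_t))$ is mixing with marginal $Q_j(\omega)$. By (a), $T_n\to T(Q_j(\omega))$ in probability, so $\E\psi_n\to1$. Lemma \ref{lem-chain} gives a mixing process with marginal $P$ for which $\limsup_n\E\varphi_n\ge\limsup_j\Pi(B_j)$. By (a) again, the left-hand side is zero.

(b)$\Rightarrow$(c). If (c) fails for an ergodic process with marginal $P\in\cP$, then there is an $\eps>0$ such that (\ref{eq-io}) holds for $\cB=\{Q\in\cE\mid d(T(Q),T(P))>\eps\}$. The reverse filtration from Lemma \ref{lem-tiling} then violates (b).

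(c)$\Rightarrow$(a). The plug-in estimator is Borel, and mixing processes are ergodic.
\hfill$\Box$

\medskip
\noindent\textbf{Proof of Corollary \ref{cor-error}:}
Put $\eta=\sup_{Q\in\cE}\err(Q)$. There is nothing to prove unless $\eta<\Delta(P)$. Let $\eta<s<\Delta(P)$. By the definition of $\Delta(P)$, some ergodic process with marginal $P$ satisfies (\ref{eq-io}) for $\cB=\{Q\in\cE\mid d(T(Q),T(P))>s\}$. Define $\varphi_n$ by (\ref{eq-phi}) with $\eps=s-\eta$.

Consider a finite chain with marginal $Q\in\cB$, and write $d(T(Q),T(P))=s+2\kappa$ with $\kappa>0$. With probability tending to one, $d(T_n,T(Q))\le\eta+\kappa$, and then $d(T_n,T(P))>s-\eta$. So $\E\varphi_n\to1$, and Theorem \ref{thm-tests} gives $\err(P)\ge s-\eta$. Now let $s$ increase to $\Delta(P)$.
\hfill$\Box$

\medskip
\noindent\textbf{Proof of Corollary \ref{cor-erm}:}
By dominated convergence, every $\cR_Q$ is continuous on $\cF$. Hence the infima in the definitions of $\cR_Q^*$ and $e_P(Q)$ may be restricted to a fixed dense sequence in $\cF$, and $e_P$ is a Borel function.

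Let $(f_n)$ solve the problem. Fix $P$ and $\eps>0$, and put $\cB=\{Q\in\cE\mid e_P(Q)>\eps\}$. Let $\varphi_n$ be the probability, given the data, that $\cR_P(f_n)>\cR^*_P+\eps$. For $Q\in\cB$, there is a $\delta>0$ such that $\cR_Q(f)<\cR_Q^*+\delta$ implies $\cR_P(f)>\cR_P^*+\eps$. Thus $\E\varphi_n\to1$ for every finite chain with marginal in $\cB$. On the other hand, $\E\varphi_n\to0$ for every mixing process with marginal $P$. By Theorem \ref{thm-tests}, no ergodic process with marginal $P$ satisfies (\ref{eq-io}). This proves the first assertion.

If the empirical problems are well-posed, then $e_P(Q)=\cR_P(f_Q)-\cR_P^*$ for $Q\in\cE$, by continuity of $\cR_P$. This gives the ``only if'' part. For the converse, we only have to check that $Q\mapsto f_Q$ is Borel. This is true because $f_Q$ is the limit, for $m\to\infty$, of the first element $f$ of the dense sequence with $\cR_Q(f)<\cR^*_Q+1/m$.
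\hfill$\Box$

\medskip
\noindent\textbf{Proof of Theorem \ref{thm-continuity}:}
Parts 1--3 prove (i). Part 1 shows that $2P$ cannot dominate a mixture of distributions which are close to $P$ but have different values of $T$. Part 2 deduces that removing a set of small probability hardly changes $T$. In Part 3, a separation argument produces the neighborhood. Part 4 proves (ii).

For $P\in\cP$ and $\eps>0$, put $\cB(P,\eps)=\{Q\in\cP\mid d(T(Q),T(P))>\eps\}$. A Birkhoff neighborhood is called \emph{bounded} if it is defined by bounded functions.

\smallskip
\textit{\underline{Part 1}}:
We show that there is a bounded neighborhood $U_0$ of $P$ such that no finite convex combination $\bar Q$ of elements of $\cB(P,\eps)\cap U_0$ satisfies $\bar Q\le2P$.

Assume the contrary. Let $\Omega=\cZ\times[0,1]^{\N}$, with coordinates $Z,U_1,U_2,\dots$, and let $\Pi$ be the product of $P$ and Lebesgue measures. We define variables $\xi_j$ with finitely many values by induction, where $\xi_j$ is a function of $(Z,U_j)$. For every atom $A$ of $\sigma(\xi_1,\dots,\xi_{j-1})$ with $\Pi(A)>0$, put
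\[
 h_A(z)=\Pi(A\mid Z=z)/\Pi(A)\,.
\]
These are finitely many bounded functions with $Ph_A=1$. By assumption, there are $Q_{j,1},\dots,Q_{j,m_j}\in\cB(P,\eps)$ and weights $\alpha_{j,i}>0$ such that
\[
 \sum_i\alpha_{j,i}=\frac12\,,\qquad\sum_i\alpha_{j,i}Q_{j,i}\le P\,,\qquad
 |Q_{j,i}h_A-1|<2^{-j}\quad\forall\,i,A\,.
\]
Choose $P$-densities $q_{j,i}\ge0$ with $\sum_i\alpha_{j,i}q_{j,i}\le1$ everywhere. Use $U_j$ to define $\xi_j\in\{0,\dots,m_j\}$ such that $\Pi(\xi_j=i\mid Z)=\alpha_{j,i}q_{j,i}(Z)$ for $i\ge1$. Then $\Pi(\xi_j=i)=\alpha_{j,i}$, and the distribution of $Z$ given $\xi_j=i$ is $Q_{j,i}$.

Next, we check that $\cG_j=\sigma(\xi_j,\xi_{j+1},\dots)$ has a trivial tail; the argument is in the spirit of \citet{sucheston}. Since the $\xi_j$ are conditionally independent given $Z$,
\[
 \Pi(\xi_j=i\mid A)=\alpha_{j,i}\,Q_{j,i}h_A\qquad\forall\,i\ge1\,.
\]
So the distribution of $\xi_j$ given $\xi_1,\dots,\xi_{j-1}$ is within total variation distance $2^{-j}$ of the unconditional distribution $\pi_j$ of $\xi_j$. By successive coupling, the distribution of $(\xi_j)_{j>m}$ given $\xi_1,\dots,\xi_m$ is within $2^{-m}$ of $\bigotimes_{j>m}\pi_j$. For a tail event $F$, this implies
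\[
 \big|\Pi(F\mid\xi_1,\dots,\xi_m)-\Pi(F)\big|\le2\cdot2^{-m}\qquad\text{almost surely.}
\]
The conditional probabilities converge to $1_F$ by the martingale theorem. Hence $\Pi(F)\in\{0,1\}$.

Apply Lemma \ref{lem-chain} with $\cH_j=\sigma(\xi_j)$, $B_j=\{\xi_j\ne0\}$, and $\psi_n$ given by (\ref{eq-psi}) and (\ref{eq-phi}). Its assumption follows from (a), because $Q_{j,i}\in\cB(P,\eps)$. We obtain a mixing process with marginal $P$ and $\limsup_n\E\varphi_n\ge1/2$. This contradicts (a).

\smallskip
\textit{\underline{Part 2}}:
Let $Q\in\cP$, and let $F_j$ be Borel sets with $Q(F_j)\to1$. For large $j$, the measure $Q(\cdot\mid F_j)$ belongs to $\cP$, is at most $2Q$, and lies in any given bounded neighborhood of $Q$. By Part 1, applied to $Q$ and any $\eps'>0$, it eventually lies outside $\cB(Q,\eps')$. That is,
\begin{equation}\label{eq-trim}
 \lim_{j\to\infty}T\big(Q(\cdot\mid F_j)\big)=T(Q)\,.
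\end{equation}

\textit{\underline{Part 3}}:
Fix $P$ and $\eps$, take $U_0$ from Part 1, and put
\[
 \cB'=\{Q\in\cB(P,\eps)\cap U_0\mid Q\ll P\}\,.
\]
If $\cB'$ is empty, $U=U_0$ will do. Otherwise, note that $\cB(P,\eps)$ and $U_0$ are defined by strict inequalities. So (\ref{eq-trim}) yields
\begin{equation}\label{eq-stable}
 Q\in\cB',\quad Q(F_j)\to1\qquad\Longrightarrow\qquad Q(\cdot\mid F_j)\in\cB'\ \text{ for large }j\,.
\end{equation}
In particular, some elements of $\cB'$ have bounded $P$-densities. Let $D\subset L_\infty(P)$ be the convex hull of all these bounded densities. By Part 1, $D$ does not meet the open convex set $V=\{f\in L_\infty(P)\mid\operatorname{ess\,sup}f<2\}$. The Hahn--Banach theorem gives a continuous linear functional $\Lambda\ne0$ with $\Lambda(f)\le\Lambda(q)$ for all $f\in V$ and $q\in D$. Since $V$ contains all nonpositive functions, $\Lambda$ is positive. We normalize it by $\Lambda(1)=1$ and obtain
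\[
 \Lambda(q)\ge2\qquad\forall\,q\in D\,.
\]
By the decomposition theorem of \citet{yh}, a positive functional on $L_\infty(P)$ can be written as
\[
 \Lambda(f)=\int fg\,dP+\Lambda_s(f)\,,
\]
where $g\ge0$ is $P$-integrable, $\Lambda_s$ is positive, and there are Borel sets $E_j$ with $P(E_j)\to1$ and $\Lambda_s(1_{E_j})=0$. Here $Pg\le\Lambda(1)=1$.

Let $Q\in\cB'$ have the $P$-density $q$, and put $F_j=E_j\cap\{q\le j\}$. Then $Q(F_j)\to1$. By (\ref{eq-stable}), the function $q_j=q1_{F_j}/Q(F_j)$ lies in $D$ for large $j$. As $\Lambda_s(q_j)=0$, we get
\[
 2\le\Lambda(q_j)=\int q_jg\,dP\le\frac{Qg}{Q(F_j)}\,.
\]
Hence $Qg\ge2\ge Pg+1$ for every $Q\in\cB'$. So $U_0\cap\{Q\mid|Qg-Pg|<1\}$ does not meet $\cB'$. This set contains a Birkhoff neighborhood of $P$, which proves (i).

\smallskip
\textit{\underline{Part 4}}:
Let $\cZ$ be countable and assume (a). Put $g_0(z)=\infty$ if $P(\{z\})=0$, and $g_0(z)=0$ otherwise. Then $Pg_0=0$, and $Qg_0<\infty$ implies $Q\ll P$. Adding $g_0$ to the functions which define the neighborhood in (i) shows that $T$ is Birkhoff continuous. Conversely, for an ergodic process with marginal $P$ and a Birkhoff neighborhood $U$ of $P$, the ergodic theorem shows that almost surely $\Pn\in U$ for all large $n$. So Birkhoff continuity implies (c). Together with Theorem \ref{thm-main}, this proves (ii).
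\hfill$\Box$

\medskip
\noindent\textbf{Proof of Proposition \ref{prop-counter}:}
For each prime $p$, the measures which are concentrated on some polygon with $p$ vertices form a compact set. Hence $T$ is Borel.

Consider an ergodic process with marginal $P$. If $T(P)=1$, then almost surely $T(\Pn)=1$ for all $n$. Let $T(P)=0$. Almost surely, $\Pn\to P$ weakly; fix such a realization. Since $P$ is not a point mass, the realization contains two distinct points. They lie in at most one common prime polygon, because their difference determines $p$. If all observations were in this polygon, then the weak limit $P$ would be concentrated on it. So $T(\Pn)=0$ for all large $n$.

Now let $P$ be the uniform distribution, so that $T(P)=0$. Let $Q_{p,z}$ be the uniform distribution on the polygon with $p$ vertices through $z$. For every $P$-integrable $g$,
\[
 \lim_{p\to\infty}\int|Q_{p,z}g-Pg|\,P(dz)=0\,.
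\]
This is clear for continuous $g$. It extends to $L_1(P)$ because averaging over translations does not increase the $L_1(P)$-norm. Applying it to finitely many functions shows that every Birkhoff neighborhood of $P$ contains some $Q_{p,z}$. Since $T(Q_{p,z})=1$, the functional is not Birkhoff continuous.
\hfill$\Box$

\begin{thebibliography}{99}

\bibitem[Aaronson et~al.(1996)]{abdghw}
J.~Aaronson, R.~Burton, H.~Dehling, D.~Gilat, T.~Hill, and B.~Weiss.
Strong laws for L- and U-statistics.
\emph{Trans. Amer. Math. Soc.}, 348:2845--2866, 1996.

\bibitem[Adams and Nobel(1998)]{an1998}
T.~M. Adams and A.~B. Nobel.
On density estimation from ergodic processes.
\emph{Ann. Probab.}, 26:794--804, 1998.

\bibitem[Adams and Nobel(2010)]{an2010}
T.~M. Adams and A.~B. Nobel.
Uniform convergence of Vapnik--Chervonenkis classes under ergodic sampling.
\emph{Ann. Probab.}, 38:1345--1367, 2010.

\bibitem[Bailey(1976)]{bailey}
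D.~H. Bailey.
\emph{Sequential Schemes for Classifying and Predicting Ergodic Processes}.
PhD thesis, Stanford University, 1976.

\bibitem[Devroye et~al.(1996)]{dgl}
L.~Devroye, L.~Gy\"orfi, and G.~Lugosi.
\emph{A Probabilistic Theory of Pattern Recognition}. Springer, 1996.

\bibitem[Diaconis et~al.(2010)]{dks}
P.~Diaconis, K.~Khare, and L.~Saloff-Coste.
Stochastic alternating projections.
\emph{Illinois J. Math.}, 54:963--979, 2010.

\bibitem[Dye(1959)]{dye}
H.~A. Dye.
On groups of measure preserving transformations I.
\emph{Amer. J. Math.}, 81:119--159, 1959.

\bibitem[Hable and Christmann(2011)]{hc}
R.~Hable and A.~Christmann.
On qualitative robustness of support vector machines.
\emph{J. Multivariate Anal.}, 102:993--1007, 2011.

\bibitem[Hanneke(2021)]{hanneke}
S.~Hanneke.
Learning whenever learning is possible: universal learning under general stochastic processes.
\emph{J. Mach. Learn. Res.}, 22, 2021.

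\bibitem[Harrison and Kontoyiannis(2008)]{hk}
M.~T. Harrison and I.~Kontoyiannis.
Estimation of the rate-distortion function.
\emph{IEEE Trans. Inform. Theory}, 54:3757--3762, 2008.

\bibitem[Katznelson and Weiss(1982)]{kw}
Y.~Katznelson and B.~Weiss.
A simple proof of some ergodic theorems.
\emph{Israel J. Math.}, 42:291--296, 1982.

\bibitem[Kr\"atschmer et~al.(2014)]{ksz}
V.~Kr\"atschmer, A.~Schied, and H.~Z\"ahle.
Comparative and qualitative robustness for law-invariant risk measures.
\emph{Finance Stoch.}, 18:271--295, 2014.

\bibitem[Nobel(1999)]{nobel1999}
A.~B. Nobel.
Limits to classification and regression estimation from ergodic processes.
\emph{Ann. Statist.}, 27:262--273, 1999.

\bibitem[Nobel(2006)]{nobel2006}
A.~B. Nobel.
Hypothesis testing for families of ergodic processes.
\emph{Bernoulli}, 12:251--269, 2006.

\bibitem[Nobel et~al.(1998)]{nmk}
A.~B. Nobel, G.~Morvai, and S.~R. Kulkarni.
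Density estimation from an individual numerical sequence.
\emph{IEEE Trans. Inform. Theory}, 44:537--541, 1998.

\bibitem[Ornstein and Weiss(2007)]{ow}
D.~Ornstein and B.~Weiss.
Entropy is the only finitely observable invariant.
\emph{J. Mod. Dyn.}, 1:93--105, 2007.

\bibitem[B.~Ryabko(1988)]{ryabko1988}
B.~Ya. Ryabko.
Prediction of random sequences and universal coding.
\emph{Problems Inform. Transmission}, 24:87--96, 1988.

\bibitem[D.~Ryabko(2012)]{ryabko2012}
D.~Ryabko.
Testing composite hypotheses about discrete ergodic processes.
\emph{TEST}, 21:317--329, 2012.

\bibitem[Shalev-Shwartz et~al.(2010)]{ssss}
S.~Shalev-Shwartz, O.~Shamir, N.~Srebro, and K.~Sridharan.
Learnability, stability and uniform convergence.
\emph{J. Mach. Learn. Res.}, 11:2635--2670, 2010.

\bibitem[Steinwart et~al.(2009)]{shs}
I.~Steinwart, D.~Hush, and C.~Scovel.
Learning from dependent observations.
\emph{J. Multivariate Anal.}, 100:175--194, 2009.

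\bibitem[Sucheston(1963)]{sucheston}
L.~Sucheston.
On mixing and the zero-one law.
\emph{J. Math. Anal. Appl.}, 6:447--456, 1963.

\bibitem[van Handel(2013)]{vh}
R.~van Handel.
The universal Glivenko--Cantelli property.
\emph{Probab. Theory Related Fields}, 155:911--934, 2013.

\bibitem[Yosida and Hewitt(1952)]{yh}
K.~Yosida and E.~Hewitt.
Finitely additive measures.
\emph{Trans. Amer. Math. Soc.}, 72:46--66, 1952.

\end{thebibliography}

\end{document}
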